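\documentclass[conference,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark*}{Remark}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ee}{\mathcal{E}}

\begin{document}
\title{A short proof of the query complexity upper bounds for heavy hitter estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of finding the elements whose probability under an unknown
distribution exceeds a threshold, when i.i.d.\ samples can be $(a)$ read directly or
$(b)$ only tested in pairs for equality. Sarmasarkar, Reddy and Karamchandani gave a
sequential estimator for each model and bounded its query complexity in terms of Chernoff
information. We give a short, self-contained proof of both bounds, for the same estimators
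and with the same constants. A single event yields termination, correctness and the query
bound together. For pairwise queries this also lowers the failure probability from $2\delta$
to $\delta$. For direct queries the bound must be rounded up to an integer, as we show by an
example.
\end{abstract}

\section{INTRODUCTION}
The heavy hitters of a distribution are the elements whose probability exceeds a given
threshold $\gamma$. Finding them from samples is, for instance, the task of locating the
large clusters in a population without clustering all of it. Sarmasarkar, Reddy and
Karamchandani \cite{SRK} studied this task with an oracle that reveals the value of a sample,
and with one that only says whether two samples agree. Their main results are
instance-specific upper bounds on the number of queries in these two models
\cite[Theorems 1 and 3]{SRK}.

The proofs in \cite{SRK} treat correctness and cost separately and pass through six
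auxiliary lemmas. One Chernoff argument validates the confidence intervals, and a second
bounds the time at which an element is classified. That time is then estimated through an
inequality for the Lambert function. With pairwise queries an element may be discarded and
later rediscovered, and a further argument compares confidence bounds across rounds to show
that this costs nothing.

We replace these steps by one deterministic statement: \emph{a confidence interval of round
$t$ can contain both the probability $p_i$ and the threshold $\gamma$ only if $t<N_i$}, where
$N_i$ is the term of element $i$ in the bounds of \cite{SRK}. It follows from
$\log v\le v/e$. It holds whatever estimate the interval is built around, so it applies
equally to the biased estimate of a rediscovered element. The only concentration result
needed is that the unbiased intervals cover the true values, and we prove this in a few
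lines.

\subsection{Related Work}
The tools we use are known. Confidence intervals based on the Kullback--Leibler divergence
were linked to Chernoff information in bandit problems by Kaufmann and Kalyanakrishnan
\cite{KK}. Mankoff, Nowak and T\'anczos \cite[Appendix B]{MNT} use the min--max description
of Chernoff information to bound sample counts on a coverage event, and the first step of our
Lemma~\ref{lem:time} is this idea. Lemma~\ref{lem:cover} is a form of Robbins' confidence
sequence for a Bernoulli mean \cite{Robbins}, proved by his mixture argument, which rests on
an idea of Ville \cite{Ville}. Such mixtures were used for best-arm identification by
Garivier and Kaufmann \cite[Theorem 10]{GK} and for mode estimation by Jain et al.\
\cite{Jain}.

The closest works are \cite{SRK} itself and Shah et al.\ \cite{Shah}, who analyse mode
estimation under the same two oracles on a single good event, using empirical Bernstein
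intervals. From \cite{SRK} we keep the estimators, the estimate for missing a heavy hitter
among the first samples, and the observation that a rediscovered element is undercounted.
Our contribution is the shorter route from these ingredients to the bounds of \cite{SRK}, of
which we know no other proof. The lower bounds and the noisy pairwise model of \cite{SRK} are
separate results and are not treated here.

\section{PROBLEM FORMULATION}
Fix $\gamma,\delta\in(0,1)$ and $k\ge2$. Let $X_1,X_2,\ldots$ be i.i.d.\ with support
$\{1,\ldots,k\}$ and $\mathbb{P}(X_t=i)=p_i$, where, as in \cite{SRK},
\[
p_1\ge\cdots\ge p_m>\gamma>p_{m+1}\ge\cdots\ge p_k .
\]
Call $i$ \emph{heavy} if $i\le m$ and \emph{light} otherwise. An estimator must find the
heavy elements using one of two oracles.
\begin{itemize}
\item \emph{Direct queries (QM1):} the query $t$ returns $X_t$.
\item \emph{Pairwise queries (QM2):} the query $(s,t)$ returns whether $X_s=X_t$. Values are
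never seen, so an element is reported as a \emph{bin}, a set of samples sharing that value.
\end{itemize}
We write $Q$ for the number of queries made, and $\tilde p_i^t$ for the fraction of
$X_1,\ldots,X_t$ equal to $i$.

Let $d(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, with natural logarithms. It increases
when either argument moves away from the other. Both estimators have a parameter $K$, and in
round $t$ they surround an estimate $x\in[0,1]$ with the open interval
\[
I_t(x)=\{y\in(0,1):\ t\,d(x\|y)<\log(Kt^2)\}.
\]
Its endpoints $l\le x\le u$ are the confidence bounds of \cite{SRK}. For example,
\begin{equation}\label{eq:one}
I_1(0)=(0,\,1-1/K),\qquad I_1(1)=(1/K,\,1).
\end{equation}
Each interval either contains $\gamma$, lies \emph{below} it ($u\le\gamma$), or lies
\emph{above} it ($l\ge\gamma$).\footnote{The pseudocode of \cite{SRK} stops testing an
element when $l\ge\gamma$, but reports it only when $l>\gamma$. We report it in the case of
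equality too. This changes no query.}

Let $z_i$ be the point between $p_i$ and $\gamma$ at which $d(z_i\|p_i)=d(z_i\|\gamma)$. The
common value is the Chernoff information $d_i=d^*(p_i,\gamma)$. The bounds are stated in
terms of
\[
N_i=\frac{2e}{(e-1)\,d_i}\,\log\frac{2\sqrt K}{d_i}.
\]
Sections~\ref{sec:qm1} and~\ref{sec:qm2} recall the two estimators and state their
guarantees. The proofs are in Section~\ref{sec:proofs}.

\section{QM1 THRESHOLD ESTIMATOR}\label{sec:qm1}
\subsection{Algorithm}
Algorithm~\ref{alg:1} is \cite[Algorithm 1]{SRK} in the present notation.

\begin{algorithm}[h]
Set $K=2k/\delta$.\\
Query $X_1,X_2,\ldots$ until the first round $t$ in which no $I_t(\tilde p_i^t)$ contains
$\gamma$.\\
Output the elements $i$ for which $I_t(\tilde p_i^t)$ lies above $\gamma$.
\caption{Direct queries}\label{alg:1}
\end{algorithm}

\subsection{Query Complexity Analysis}
The next statement combines Lemma 1 and Theorem 1 of \cite{SRK}. An index outside
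$\{1,\ldots,k\}$ is omitted from the maximum.

\begin{theorem}\label{thm:1}
With probability at least $1-\delta$, Algorithm~\ref{alg:1} stops, outputs exactly the heavy
elements, and satisfies
\[
Q\le\Bigl\lceil\,\max_{j\in\{m,m+1\}}N_j\Bigr\rceil .
\]
\end{theorem}

The reason is that an interval which contains both $\gamma$ and some $p_i$ also contains
$p_m$ or $p_{m+1}$.

\begin{remark*}
The ceiling is not printed in \cite{SRK}. Section~\ref{sec:round} shows that the statement is
false in general without it, and that it can be dropped when $0<m<k$ and $k/\delta\ge50$.
\end{remark*}

\section{QM2 THRESHOLD ESTIMATOR}\label{sec:qm2}
\subsection{Algorithm}
Algorithm~\ref{alg:2} is \cite[Algorithm 2]{SRK}. It maintains a set $\Cc(t)$ of bins against
which the next sample is tested. Bins are opened only during a first phase, whose number of
rounds is
\[
T'=\Bigl\lceil \log\tfrac{2k}{\delta}\Big/\log\tfrac1{1-\gamma}\Bigr\rceil .
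\]
(The rounding is implicit in \cite{SRK}, whose first phase ends at this round.) If a bin is
discarded during this phase, a later sample of the same value may open another one.

\begin{algorithm}[h]
Set $K=4k/\delta$ and $\Cc(0)=\emptyset$.\\
\For{$t=1,2,\ldots$}{
Test sample $t$ against one member of each bin of $\Cc(t-1)$ until a match is found, and add
it to the matching bin. If there is no match and $t\le T'$, put it in a new bin.\\
\emph{Update} each bin $B$ of $\Cc(t-1)$, and the new bin if any, by giving it the interval
$I_t(|B|/t)$.\\
If $t\le T'$, let $\Cc(t)$ be the updated bins whose interval is not below $\gamma$.\\
If $t>T'$, let $\Cc(t)$ be the updated bins whose interval contains $\gamma$.\\
If $t\ge T'$, \emph{accept} each updated bin whose interval is above $\gamma$.\\
If $t\ge T'$ and $\Cc(t)=\emptyset$, output the accepted bins and stop.
}
\caption{Pairwise queries}\label{alg:2}
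\end{algorithm}

\subsection{Query Complexity Analysis}
The next statement combines Lemma 2 and Theorem 3 of \cite{SRK}. There the query bound is
obtained with probability $1-2\delta$.

\begin{theorem}\label{thm:2}
Let $q=\min\{k,T'\}$. With probability at least $1-\delta$, Algorithm~\ref{alg:2} stops,
outputs one bin for each heavy element and no other bin, and satisfies
\[
Q\le\sum_{i=1}^m\max\{N_i,T'\}+\sum_{i=m+1}^qN_i .
\]
\end{theorem}

The idea is that a heavy element is never discarded, so its bin has the same interval as
under direct queries. A light element may be undercounted, but this only moves its interval
to the left. If that interval still reaches past $\gamma$, it contains all of
$[p_i,\gamma]$.

\section{PROOFS}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:1}}
We begin with two lemmas, which serve for both theorems.

\begin{lemma}\label{lem:cover}
Let $\Ee$ be the event that $p_i\in I_t(\tilde p_i^t)$ for all $i$ and all $t\ge1$. Then
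$\mathbb{P}(\Ee^c)\le2k/K$.
\end{lemma}
\begin{proof}
Fix $i$. For a binary word $w$ of length $t\ge1$ with $s$ ones, put
$P_y(w)=y^s(1-y)^{t-s}$, and call $w$ \emph{bad} if $p_i\notin I_t(s/t)$. For a bad word,
\[
P_{p_i}(w)=e^{-t\,d(s/t\|p_i)}P_{s/t}(w)
\overset{(a)}{\le}\frac1{Kt^2}\binom ts^{-1}
\overset{(b)}{=}\frac{t+1}{Kt^2}\int_0^1P_y(w)\,dy
\le\frac2K\int_0^1P_y(w)\,dy .
\]
Here $(a)$ uses badness and the fact that $\binom tsP_{s/t}(w)$ is a probability, and $(b)$
is the beta integral. Sum over the bad words that have no bad proper prefix. A sequence
begins with at most one of these, so $\sum_wP_y(w)\le1$ for every $y$. Hence the sequence
$(\mathbf 1\{X_t=i\})_{t\ge1}$ has a bad prefix with probability at most $2/K$. A union bound
over $i$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:time}
Let $x\in[0,1]$ be arbitrary and $t\ge1$. If $I_t(x)$ contains $p_i$ and $\gamma$, then
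$t<N_i$.
\end{lemma}
\begin{proof}
For at least one $y\in\{p_i,\gamma\}$, the point $z_i$ lies between $y$ and $x$. Therefore
$td_i=t\,d(z_i\|y)\le t\,d(x\|y)<\log(Kt^2)$. With $v=td_i/2$, this reads
\begin{equation}\label{eq:v}
v<\log\frac{2\sqrt K}{d_i}+\log v .
\end{equation}
Since $\log v\le v/e$, we get $v<\frac e{e-1}\log\frac{2\sqrt K}{d_i}$, which is $t<N_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Assume $\Ee$, which has probability at least $1-\delta$. If the algorithm continues after
round $t\ge1$, some interval contains $\gamma$ and its own $p_i$. It then contains $p_m$ or
$p_{m+1}$, so $t<\max_{j\in\{m,m+1\}}N_j$ by Lemma~\ref{lem:time}. Thus the algorithm stops.
It does not stop in round $1$, since both intervals in \eqref{eq:one} occur and together they
cover $(0,1)$. So we may take $t=Q-1$, which gives the bound. In the last round, the interval
of each $i$ contains $p_i$ but not $\gamma$, so it lies above $\gamma$ exactly when $i$ is
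heavy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}
\begin{proof}
Assume that $\Ee$ holds and that every heavy element occurs among $X_1,\ldots,X_{T'}$. This
fails with probability at most $2k/K+k(1-\gamma)^{T'}\le\delta$. The rest of the argument is
deterministic.

A bin is opened only when no bin of $\Cc(t-1)$ matches, so each $\Cc(t)$ has at most one bin
per element. Also $Q\le\sum_{t\ge1}|\Cc(t)|$. It therefore suffices to count, for each
element, the rounds $t$ in which it has a bin in $\Cc(t)$.

\emph{Heavy elements.} The first sample of a heavy element $i$ opens a bin, which collects
every sample of value $i$ for as long as it stays in $\Cc$. At each update its interval is
thus $I_t(\tilde p_i^t)$, which contains $p_i$ and so is not below $\gamma$. Hence the bin
stays throughout the first phase, is the only bin of $i$, and can leave only by being
accepted. If it is in $\Cc(t)$ with $t>T'$, its interval contains $\gamma$ as well, and
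$t<N_i$ by Lemma~\ref{lem:time}. So it is eventually accepted, and $i$ contributes at most
$\max\{N_i,T'\}$ rounds.

\emph{Light elements.} At most $q$ elements ever have a bin, and $m$ of these are heavy. List
the light ones as $i_{m+1}<\cdots<i_r$, so that $r\le q$ and $i_j\ge j$. Suppose a bin $B$ of
$i=i_j$ is updated in round $t$, and put $x=|B|/t\le\tilde p_i^t$. Either $x<p_i$, or else
$d(x\|p_i)\le d(\tilde p_i^t\|p_i)$ and so $p_i\in I_t(x)$. In both cases the left endpoint
$l$ of $I_t(x)$ satisfies
\[
l<p_i\le p_j<\gamma .
\]
Hence $B$ is never accepted. If $B\in\Cc(t)$, the right endpoint exceeds $\gamma$, so
$I_t(x)$ contains $p_j$ and $\gamma$, and $t<N_j$ by Lemma~\ref{lem:time}. So $i_j$
contributes at most $\max\{N_j,0\}$ rounds.

All contributions are finite, so the algorithm stops, with the stated output. Adding them
gives the bound, once we check that $N_j>0$ for $m<j\le q$. If $T'\ge2$, then
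$p_j<\gamma<1-\delta/(2k)$. If $T'=1$, then $j=1$ and $1/k\le p_j<\gamma$. In either case one
of the intervals in \eqref{eq:one} contains $p_j$ and $\gamma$, so $N_j>1$ by
Lemma~\ref{lem:time}.
\end{proof}

\subsection{Proof of the Remark on Rounding}\label{sec:round}
This subsection is needed only for the comparison with the printed statement of
\cite[Theorem 1]{SRK}.

\emph{The ceiling is necessary.} Take $k=2$ and $\gamma=\delta=1/2$, so that $K=8$. We have
$d(x\|\frac12)\le\log2$ for all $x$, and $2^t<8t^2$ for $1\le t\le9$. So every run of
Algorithm~\ref{alg:1} makes at least $10$ queries. Now let $p_2=1-p_1$ tend to $0$. The bound
$d(z_2\|p_2)=d(z_2\|\frac12)\le\log2$ forces $z_2\to0$. Hence $d_1=d_2\to\log2$ and
$N_1=N_2\to9.58\ldots$, so for small $p_2$ the unrounded bound fails on every run.

\emph{It can be dropped if $0<m<k$ and $k/\delta\ge50$.} Choose $j\in\{m,m+1\}$ with the
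smaller $d_j$. Since $d_m\le d(1\|\gamma)$ and $d_{m+1}\le d(0\|\gamma)$, we have
$d_j\le\log2$. As $K\ge100$, it follows that $L=\log(2\sqrt K/d_j)>3.36$. On $\Ee$, the proof
of Theorem~\ref{thm:1} gives $td_j<\log(Kt^2)$ for $t=Q-1$, so \eqref{eq:v} holds with $i=j$.
Using $\log v\le v/5+0.61$ there, we get $v<1.25L+0.763$. Therefore
\[
Qd_j/2=v+d_j/2<1.25L+1.11<\frac{e}{e-1}\,L,
\]
that is, $Q<N_j$.

\end{document}
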